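\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage[left=0.875in,right=0.875in,top=1in,bottom=1in]{geometry}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\wmd}[1]{\w_{\mathrm{MD}}^{(#1)}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}

\title{\textbf{Mirror Descent Without Inverting the Mirror:\\ A Direct Proof of the Partial Discretization Theorem}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gunasekar, Woodworth and Srebro showed that freezing the gradient, but not the metric, in a Hessian Riemannian gradient flow produces Mirror Descent. We prove their theorem with one application of the chain rule. The proof builds no auxiliary path, never inverts the link function, and uses no existence or uniqueness theorem for differential equations. The calculation is classical for linear objectives. We observe that, made once per step, it gives the whole theorem, even when the Hessian is discontinuous.
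\end{abstract}

\section{Introduction}
Mirror Descent \citep{ny83,bt03} adapts gradient descent to the geometry of a convex potential $\psi$. As its stepsize vanishes, it approaches gradient flow in the metric $\nabla^2\psi$. \citet{gws21} found an exact relationship at positive stepsizes: if the flow refreshes the gradient of the objective only at multiples of $\eta$, while following the metric continuously, then it passes through the Mirror Descent iterates.

Their proof goes from the iterates to the flow. It joins the iterates by segments in the dual space, pulls the segments back to the primal space, and checks that the resulting path solves the differential equation. This is brief on the page, but it relies on three facts that are left implicit: the pulled-back path exists, it is differentiable, and the equation has no other solution.

In this note we go from the flow to the iterates, and need none of the three (Sections~\ref{sec:proof} and~\ref{sec:simpler}). Within a step the flow sees a \emph{linear} objective, so it can be integrated exactly. That integration is not ours: it appears in \citet{abb04} and earlier work, as we discuss in Section~\ref{sec:prior}.

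\subsection{Background: Mirror Descent}
Like \citet{gws21}, we consider unconstrained minimization of a differentiable $F:\R^d\to\R$. Given a differentiable, strictly convex $\psi:\R^d\to\R$, a stepsize $\eta>0$ and an initialization $\wmd{0}$, Mirror Descent is the recursion
\begin{equation}\label{eq:link}
\nabla\psi(\wmd{k+1})=\nabla\psi(\wmd{k})-\eta\nabla F(\wmd{k}).
\end{equation}
The \emph{link function} $\nabla\psi$ is one-to-one: two points with the same gradient $p$ both minimize the strictly convex function $\psi-\ip{p}{\cdot}$, so they coincide. Hence \eqref{eq:link} determines the iterates for as long as they exist.

With the Bregman divergence $D_\psi(\bu,\x)=\psi(\bu)-\psi(\x)-\ip{\nabla\psi(\x)}{\bu-\x}\geq0$, equation \eqref{eq:link} is the necessary and sufficient optimality condition for
\[
\wmd{k+1}=\argmin_{\bu}\;\eta\ip{\bu}{\nabla F(\wmd{k})}+D_\psi(\bu,\wmd{k}).
\]

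\subsection{Background: Partial Discretization}
For a field of positive definite matrices $H(\w)$, Riemannian Gradient Flow is $\dot\w=-H(\w)^{-1}\nabla F(\w)$. Holding both factors fixed over intervals of length $\eta$ gives Natural Gradient Descent \citep{amari98}. Holding only the second fixed gives
\begin{equation}\label{eq:md}\tag{MD}
\dot\w(t)=-H(\w(t))^{-1}\nabla F\big(\w(\lfloor t\rfloor_\eta)\big),
\qquad \lfloor t\rfloor_\eta=\eta\lfloor t/\eta\rfloor .
\end{equation}
The velocity may jump between steps. Accordingly, a \emph{solution} is a continuous path that is differentiable and satisfies \eqref{eq:md} at all but finitely many times in each step. It may be defined for finitely many steps or for all $t\geq 0$.

\section{Integrating the Partial Discretization}

\subsection{From the Flow to Mirror Descent}\label{sec:proof}
The following is the main theorem of \citet{gws21}. As usual, ``twice differentiable'' means that $\nabla\psi$ is differentiable. The Hessian need not be continuous.

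\begin{theorem}\label{thm:main}
Suppose $\psi$ is strictly convex and twice differentiable, and its Hessian $H=\nabla^2\psi$ is invertible at every point. If $\w(t)$ solves \eqref{eq:md}, then the points $\w^{(k)}=\w(k\eta)$ are the Mirror Descent iterates with potential $\psi$, stepsize $\eta$ and initialization $\w(0)$.
\end{theorem}

\begin{proof}
On $[k\eta,(k+1)\eta]$, apart from finitely many times, the chain rule and \eqref{eq:md} give
\begin{equation}\label{eq:chain}
\frac{d}{dt}\nabla\psi(\w(t))=H(\w(t))\,\dot\w(t)=-\nabla F(\w^{(k)}).
\end{equation}
The right side is constant and $\nabla\psi(\w(t))$ is continuous, so
\[
\nabla\psi(\w^{(k+1)})-\nabla\psi(\w^{(k)})=-\eta\nabla F(\w^{(k)}).
\]
This is the recursion \eqref{eq:link} that defines Mirror Descent.
\end{proof}

\subsection{What Has Been Removed?}\label{sec:simpler}
The proof uses the chain rule, the fact that a function with constant derivative is affine, and the injectivity that makes \eqref{eq:link} a definition. The original proof also uses the chain rule and injectivity. It applies them to the path
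\[
\hat\w(k\eta+s)=(\nabla\psi)^{-1}\Big(\nabla\psi(\wmd{k})-s\nabla F(\wmd{k})\Big),\qquad 0\leq s<\eta,
\]
and so it needs three further steps.
\begin{enumerate}
\item \emph{The path must exist.} The link need not be onto, so one has to show that each dual segment stays in its range. The standard route is Legendre duality, which shows that the range is convex \citep[Theorem~26.5]{rock70}.
\item \emph{The path must be differentiable.} This takes an inverse function theorem for $\nabla\psi$.
\item \emph{The path must be the given solution.} Checking that $\hat\w$ solves \eqref{eq:md} says nothing about $\w$ until solutions are known to be unique. For a smooth metric, this is the Picard--Lindel\"of theorem.
\end{enumerate}

Under the hypotheses of Theorem~\ref{thm:main} alone, the textbook tools for the last two steps do not apply. For example, take $\psi'(w)=4w+w^2\sin(1/w)$ with $\psi'(0)=0$. Then $\psi''\geq1$ everywhere, but $\psi''$ is discontinuous at $0$.

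Even continuity of the metric would not settle the third step by itself. On $\R^2$, let $F(\w)=-w_1$ and
\[
H(\w)^{-1}=\begin{bmatrix}1&a\\ a&1+a^2\end{bmatrix},\qquad a=2\sqrt{|w_2|}.
\]
This metric is continuous and positive definite. Equation \eqref{eq:md} reads $\dot\w=(1,2\sqrt{|w_2|})$, and both $(t,0)$ and $(t,t^2)$ solve it from the origin. At this level of regularity, uniqueness has to come from the Hessian structure. Our proof treats every solution at once, so it never has to ask whether there is only one.

\subsection{When Does a Solution Exist?}
Theorem~\ref{thm:main}, like the original statement, begins with a solution of \eqref{eq:md}. Some such premise is needed. For $\psi(w)=\sqrt{1+w^2}$, $F(w)=-w$ and $w(0)=0$, equation \eqref{eq:chain} forces $\psi'(w(t))=t$. Since $|\psi'|<1$, no solution reaches time $1$. Likewise, the $k$th Mirror Descent iterate exists only when $k\eta<1$.

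The two always fail at the same step. If a solution exists on $[0,K\eta]$, then Theorem~\ref{thm:main} shows that the first $K$ updates exist. For readers who prefer to begin with the iterates, Appendix~\ref{app:exist} proves the converse from first principles, under the same hypotheses. The appendix plays no part in the proof of Theorem~\ref{thm:main}.

\subsection{Contrast With Prior Arguments}\label{sec:prior}
For the undiscretized flow, the identity $\frac{d}{dt}\nabla\psi(\w)=-\nabla F(\w)$ goes back to \citet{ny83}. \citet{gws21} recall it, with its chain rule derivation, when they review earlier views of Mirror Descent. The description of a step as a straight segment in dual coordinates is developed by \citet{rm15}. A recent account is \citet[Section~2.2]{ep26}, who justify these coordinates by Legendre duality and the inverse function theorem, as in the first two steps above.

The closest antecedent of our proof is \citet[Section~3.3]{abb04}. For a linear objective $\ip{c}{\cdot}$, they integrate the same identity and conclude that the flow at time $t$ minimizes $\ip{c}{\cdot}+\frac1tD_\psi(\cdot,\w(0))$. They attribute this description of the trajectory to \citet{isc99} and, for the logarithmic barrier, to \citet{bl89} among others.

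Their resulting Proposition~3.2 does not imply Theorem~\ref{thm:main} as it stands. It assumes a locally Lipschitz Hessian, and a flow for the linear objective that exists for all positive time. The latter fails for $\psi(w)=\sqrt{1+w^2}$ and every $c\neq0$, although Mirror Descent with this potential can run forever (take $F=\psi$ and $\eta<1$). Their integration, however, needs neither assumption over a single step, and \eqref{eq:chain} is that integration with $c=\nabla F(\w^{(k)})$.

Our claim is therefore limited. The proof is simpler than that of \citet{gws21}, which is the only published proof of Theorem~\ref{thm:main} that we know of. It contains no new identity, and it does not shorten the calculation of \citet{abb04} for linear objectives. What it adds is that this calculation suffices for arbitrary objectives and for all potentials allowed by the theorem.

\section{Summary}
Along any solution of the partially discretized flow, $\nabla\psi$ moves at constant velocity during each step, and its displacement over the step is the Mirror Descent update. Arguing in this direction proves the theorem of \citet{gws21} without Legendre duality, the inverse function theorem, or any theory of differential equations.

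\appendix
\section*{Appendix}
\section{From Mirror Descent to the Flow}\label{app:exist}

\begin{theorem}\label{thm:exist}
Let $\psi$ be as in Theorem~\ref{thm:main}. If the iterates $\wmd{0},\dots,\wmd{K}$ exist, then \eqref{eq:md} has exactly one solution on $[0,K\eta]$ with $\w(0)=\wmd{0}$.
\end{theorem}

\begin{proof}
Fix $k<K$ and write $\x=\wmd{k}$, $\y=\wmd{k+1}$ and $g=\nabla F(\x)$. If $\w$ is a solution, then by Theorem~\ref{thm:main} and \eqref{eq:chain}, the path $\bv(s)=\w(k\eta+s)$ satisfies
\begin{equation}\label{eq:segment}
\nabla\psi(\bv(s))=\nabla\psi(\x)-sg,\qquad 0\leq s\leq\eta.
\end{equation}
Since $\nabla\psi$ is one-to-one, there is at most one solution. For existence, we show that \eqref{eq:segment} defines a path from $\x$ to $\y$ with $\dot\bv=-H(\bv)^{-1}g$. Concatenating these paths over $k$ then solves \eqref{eq:md}.

\emph{The path is defined.} Equation \eqref{eq:segment} says that $\bv(s)$ minimizes the strictly convex function
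\[
\Phi_s(\bu)=s\ip{g}{\bu-\x}+D_\psi(\bu,\x).
\]
In particular $\bv(0)=\x$ and $\bv(\eta)=\y$. Let $\delta>0$ be the minimum of $\Phi_\eta-\Phi_\eta(\y)$ on the unit sphere around $\y$. Convexity gives $\Phi_\eta(\bu)\geq\Phi_\eta(\y)+\delta\|\bu-\y\|$ whenever $\|\bu-\y\|\geq1$. Thus $C=\{\bu:\Phi_\eta(\bu)\leq0\}$ is compact, and it contains $\x$. For $0<s\leq\eta$,
\[
\Phi_s=\tfrac{s}{\eta}\,\Phi_\eta+\big(1-\tfrac{s}{\eta}\big)D_\psi(\cdot,\x)
\]
is positive outside $C$ and vanishes at $\x$. Its minimizer over $C$ is therefore a global minimizer, which we take as $\bv(s)$.

\emph{The path is continuous.} Let $s_n\to s$. The points $\bv(s_n)$ lie in the compact set $C$. By continuity of $\nabla\psi$, each of their limit points satisfies \eqref{eq:segment} at $s$, and hence equals $\bv(s)$.

\emph{The path solves the equation.} Fix $s$ and let $\Delta=\bv(s+h)-\bv(s)$, which tends to $0$ with $h$. By \eqref{eq:segment} and the differentiability of $\nabla\psi$ at $\bv(s)$, we have $-hg=H(\bv(s))\Delta+o(\|\Delta\|)$, that is,
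\[
\Delta=-h\,H(\bv(s))^{-1}g+o(\|\Delta\|).
\]
For small $h$ the last term has norm at most $\|\Delta\|/2$, so $\|\Delta\|=O(|h|)$. That term is therefore $o(|h|)$, and $\Delta/h\to-H(\bv(s))^{-1}g$.
\end{proof}

\end{document}
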